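# A Short Proof of the Threshold Rule for Learning Under Triage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under algorithmic triage, a predictive model may hand a limited fraction of its instances to human experts. The main theorem of Okati, De and Gomez-Rodriguez (2021) states that the best policy thresholds the difference between the model and human losses, at a level that minimizes an explicit function of one variable. In this work, we prove it by making two substitutions in one elementary inequality. The proof uses no duality theorem, derivative or quantile construction, and it applies to every minimizer and every distribution. It also shows that the published statement needs a correction when a positive fraction of the instances is tied at a positive threshold, and it gives the exact cost of ignoring these ties. Finally, we derive the convergence theorem of the same paper from one Taylor bound, with a smaller constant and one assumption fewer.

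## 1 Introduction

When a predictive model shares its workload with human experts whose time is limited, one has to decide which instances the experts see. Okati et al. (2021) answer this question with a threshold rule, on which they build a training algorithm. To justify the rule, they relax the problem to an infinite-dimensional linear program, pass to its dual and minimize the Lagrangian. They do not check that the resulting policy respects the budget, or that it exhausts the budget when the multiplier is positive. The second property can fail.

Complete proofs can be obtained from two lines of work. Both finish with the pointwise comparison of Neyman and Pearson (1933), and both need a separate argument about the threshold.

The first line constructs the threshold as a quantile (Lehmann and Romano, 2005, Theorem 3.2.1; Lieb and Loss, 2001, Theorem 1.14). It includes the closest earlier result, due to Luedtke and van der Laan (2016), who solve the same allocation problem for scarce treatments. To reach the theorem of Okati et al., one must then relate the quantile to the minimizers of their function. This is the minimization theorem of Rockafellar and Uryasev (2002); see also Howlett and Piantadosi (2007).

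The second line starts from a minimizer of the dual function, differentiates under the expectation and uses the first-order conditions, as is common in constrained classification (e.g., Schreuder and Chzhen, 2021).

**Our contributions.** We observe that the separate argument is unnecessary. Applied to the threshold rules themselves, the Neyman–Pearson comparison already says everything one needs to know about the threshold. More specifically:

I. We prove the threshold theorem from one inequality with two free arguments, a policy and a threshold. One substitution gives feasibility and another gives optimality and uniqueness.

II. We show that the theorem, as printed, can fail because of ties. The same inequality gives the exact excess loss and the policy that removes it.

III. We prove the convergence theorem of Okati et al. without their recursion or their auxiliary distance bound, and we improve its constant by a factor of at least $8$.

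The ingredients are classical. What we offer in I is a shorter route to a known rule.

**Further related work.** Our first substitution is the subgradient inequality for a maximum of affine functions, familiar in economics as a revealed preference argument (Samuelson, 1947). The second is the Neyman–Pearson comparison in the Lagrangian form of Everett (1963). Randomizing at ties is standard. Shekhar et al. (2019) do so for abstention and Charusaie and Samadi (2024) for deferral under constraints, including an expert budget. Herdegen and Munari (2023) prove the related dual formula for expected shortfall by approximation from discrete variables, and Tabri (2026) proves the Neyman–Pearson lemma through partial matchings. The bound behind III is a standard consequence of strong convexity (Boyd and Vandenberghe, 2004, Section 9.1.2). Our proofs do not invoke any of these results.

## 2 Triage under a Budget

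Let the features $x\in\mathcal X$, the label $y$ and the human prediction $h$ have joint distribution $P$. Fix a predictive model $m$ and a loss $\ell$ such that $\ell(m(x),y)$ and $\ell(h,y)$ are integrable.

A *policy* is a measurable function $\pi:\mathcal X\to[0,1]$, which gives the probability of deferring $x$ to a human. It is *deterministic* if its values lie in $\{0,1\}$. Given a budget $b\in[0,1]$, it is *feasible* if $\mathbb E[\pi]\le b$. It is *optimal* if it minimizes

$$
L(\pi,m)=\mathbb E\big[(1-\pi(x))\,\ell(m(x),y)+\pi(x)\,\ell(h,y)\big]
$$

among feasible policies. Okati et al. consider only deterministic policies, so a deterministic policy that is optimal in our sense is also optimal in theirs.

Let $\Delta(x)=\mathbb E[\ell(m(x),y)-\ell(h,y)\mid x]$ be the expected gain from deferring $x$. Conditioning on $x$, we have

$$
L(\pi,m)=\mathbb E[\ell(m(x),y)]-\mathbb E[\pi\Delta]. \tag{1}
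$$

Finally, write $z_+=\max(z,0)$ and, for $\tau\ge0$, define

$$
\pi_\tau(x)=\mathbf 1\{\Delta(x)>\tau\},\qquad g(\tau)=\tau b+\mathbb E[(\Delta-\tau)_+].
$$

The rule of Okati et al. is $\pi_t$, where $t$ (their $t_{P,b,m}$) minimizes $g$ over $[0,\infty)$. If $b>0$, a minimizer exists because $g$ is continuous and $g(\tau)\ge\tau b$. If $b=0$, there may be none, but then every feasible policy vanishes almost surely and there is nothing to optimize.

## 3 On the Optimality of Threshold Triage

The theorem in Section 3 of Okati et al. asserts that $\pi_t$ is the optimal policy. The following form of it holds for every distribution. Proofs are given in Appendix A.

**Theorem 1.** *Let $t$ be any minimizer of $g$ over $[0,\infty)$. Then $\pi_t$ is feasible, and every feasible policy $\pi$ satisfies*

$$
L(\pi_t,m)-L(\pi,m)\;\le\;t\,\big(b-P(\Delta>t)\big)\;\le\;t\,P(\Delta=t). \tag{2}
$$

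*The first inequality is an equality if and only if $\pi=\pi_t$ almost surely on $\{\Delta\ne t\}$ and $t\,(b-\mathbb E[\pi])=0$.*

*In particular, if $t=0$ or $P(\Delta=t)=0$, then the deterministic rule $\pi_t$ is optimal, and every optimal policy agrees with it almost surely on $\{\Delta\neq t\}$.*

The unconstrained problem needs no separate treatment. For $b=1$, the function $g(\tau)=\mathbb E[\max(\Delta,\tau)]$ is nondecreasing, so we may take $t=0$.

The only remaining case is a tie of positive probability at a positive threshold. Here the printed theorem can be false, because the bound in Eq. 2 is always attained:

**Proposition 2.** *The optimal loss equals $L(\pi_t,m)-t\,(b-P(\Delta>t))$. It is attained, and every optimal policy agrees with $\pi_t$ almost surely on $\{\Delta\ne t\}$. If the distribution of $x$ has no atoms, it is attained by a deterministic policy.*

Thus, optimal triage always thresholds $\Delta$ at $t$. The printed rule, which gives all ties to the model, is optimal exactly when $t=0$ or $P(\Delta>t)=b$. Otherwise, one must spend the remaining budget on the tied instances.

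## 4 How Far a Model Can Be From Optimal

We now turn to the results of Okati et al. on training. Consider models $m_\theta$ with $\theta$ in a convex set $\Theta\subseteq\mathbb R^d$, and let

$$
F(\theta)=\inf_{\pi\text{ feasible}}L(\pi,m_\theta)
$$

be the loss under optimal triage. Everything in this section also holds if all policies are required to be deterministic.

For completeness, we first record their two criteria for suboptimality. The argument for (a) is theirs. Deducing (b) from (a) avoids differentiating through the threshold.

**Proposition 3.** *Let $\theta'$ be an interior point of $\Theta$ at which gradients and expectations can be exchanged. Let $\pi$ attain $F(\theta')$, and write $v=\nabla_\theta\ell(m_\theta(x),y)|_{\theta=\theta'}$. Then $F(\theta')>\inf_\Theta F$ if either*

*(a) $\mathbb E[(1-\pi)v]\neq0$, or*

*(b) $\theta'$ minimizes $\mathbb E[\ell(m_\theta(x),y)]$ and $\mathbb E[\pi v]\ne0$.*

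Their convergence theorem concerns the alternating scheme

$$
\theta_{k+1}\in\operatorname*{argmin}_{\theta\in\Theta}L(\pi^{(k)},m_\theta),\qquad\text{where }\pi^{(k)}\text{ attains }F(\theta_k). \tag{3}
$$

It assumes that the loss is $H$-Lipschitz in $\theta$, with Hessian between $\Lambda_{\min}I$ and $\Lambda_{\max}I$. It concludes that, for a minimizer $\theta^*$ of $F$,

$$
\lim_{k\to\infty}F(\theta_k)-F(\theta^*)\le\frac{4H^2\Lambda_{\max}}{\Lambda_{\min}^2(1-b)^2}. \tag{4}
$$

A stronger statement turns out to be easier to prove:

**Theorem 4.** *Assume that, for all $x$ and $y$, the function $\theta\mapsto\ell(m_\theta(x),y)$ is $H$-Lipschitz on $\Theta$ and has Hessian $\succcurlyeq\Lambda_{\min}I$ there, with $\Lambda_{\min}>0$. Then*

$$
F(\theta)-F(\theta')\le\frac{H^2}{2\Lambda_{\min}}\qquad\text{for all }\theta,\theta'\in\Theta. \tag{5}
$$

*Moreover, under Eq. 3, the sequence $F(\theta_k)$ is nonincreasing and converges to a limit of at most $\inf_\Theta F+H^2/(2\Lambda_{\min})$.*

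This implies Eq. 4, whose right-hand side is larger by the factor $8\Lambda_{\max}/(\Lambda_{\min}(1-b)^2)\ge8$. It needs no upper bound on the Hessian and remains finite at $b=1$.

As is well known, a strongly convex function can be Lipschitz only on a bounded set, so the assumptions of both theorems force $\Theta$ to be bounded. Note also that Eq. 5 holds for every parameter, trained or not. The bound in Eq. 4 therefore comes from the assumptions alone, and the algorithm is needed only for the limit to exist.

## 5 Examples on Synthetic Distributions

In this section, we show that the qualifications in Section 3 cannot be dropped. In both examples, $y=h=0$, $\ell(\hat y,y)=|\hat y-y|$ and $b=1/2$.

**Ties.** Let $x$ be uniform on $[0,1]$ and let $m\equiv1$. Then $\Delta\equiv1$, and $g(\tau)=\tau/2+(1-\tau)_+$ has the unique minimizer $t=1$. The rule $\pi_t$ defers nothing and has loss $1$, while the feasible deterministic policy $\mathbf 1\{x\le1/2\}$ has loss $1/2$. This contradicts the printed theorem, and the gap is the one given by Proposition 2.

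**Atoms.** Let $P(x=1)=0.4$, $P(x=2)=0.6$ and $m(x)=x$, so that $\Delta(x)=x$. No feasible deterministic policy can defer $x=2$. The best one therefore defers only $x=1$, the instance with the smaller gain. Hence, when the features have atoms, the best deterministic policy need not defer the largest gains, however ties are broken. Charusaie and Samadi (2024) relate this situation to the knapsack problem.

## 6 Conclusions

We have derived the threshold rule for triage, including its uniqueness and the correct handling of ties, from one inequality and the continuity of probability measures. We have also seen that the accompanying convergence bound holds at every parameter. It would be interesting to find natural conditions under which the alternating scheme provably approaches a global optimum.

## A Proofs

**Proof of Theorem 1.** For every policy $\pi$ and every $\tau\ge0$,

$$
tb+\mathbb E[\pi\,(\Delta-t)]\;\le\;g(t)\;\le\;g(\tau)\;=\;\tau b+\mathbb E[\pi_\tau\,(\Delta-\tau)], \tag{$\star$}
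$$

because $\pi\,(\Delta-t)\le(\Delta-t)_+$ pointwise and $t$ minimizes $g$.

*Take $\pi=\pi_\tau$ in $(\star)$.* The terms $\mathbb E[\pi_\tau\Delta]$ cancel, leaving

$$
(\tau-t)\,\big(b-P(\Delta>\tau)\big)\ge0 .
$$

So $P(\Delta>\tau)$ is at most $b$ for $\tau>t$ and at least $b$ for $0\le\tau<t$. Letting $\tau\downarrow t$ gives $P(\Delta>t)\le b$, that is, $\pi_t$ is feasible. Letting $\tau\uparrow t$ gives $tb\le t\,P(\Delta\ge t)$, an inequality that is trivial if $t=0$.

*Take $\tau=t$ in $(\star)$.* The terms $tb$ cancel, so Eq. 1 gives, for feasible $\pi$,

$$
L(\pi_t,m)-L(\pi,m)=\mathbb E[(\pi-\pi_t)\Delta]\overset{(i)}{\le}t\,\mathbb E[\pi-\pi_t]\overset{(ii)}{\le}t\,\big(b-P(\Delta>t)\big)\le t\,P(\Delta=t).
$$

This is Eq. 2. Equality in $(i)$ means that $\pi\,(\Delta-t)=(\Delta-t)_+$ almost surely, that is, $\pi=\pi_t$ almost surely on $\{\Delta\ne t\}$. Equality in $(ii)$ means that $t\,(b-\mathbb E[\pi])=0$. If $t\,P(\Delta=t)=0$, the display shows that $\pi_t$ is optimal and that every optimal $\pi$ gives equality throughout. ∎

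**Proof of Proposition 2.** By Theorem 1, it suffices to find a feasible policy that gives equality in the first inequality of Eq. 2. Let $s=b-P(\Delta>t)\ge0$. If $ts=0$, take $\pi_t$. Otherwise, Eq. 2 gives $0<s\le P(\Delta=t)$. The policy

$$
\pi=\pi_t+\frac{s}{P(\Delta=t)}\,\mathbf 1\{\Delta=t\}
$$

then agrees with $\pi_t$ on $\{\Delta\ne t\}$ and has $\mathbb E[\pi]=b$, as required.

For the last claim, recall that in an atomless probability space every event $B$ contains an event of any prescribed probability in $[0,P(B)]$ (Sierpiński, 1922). Choose $A\subseteq\{x:\Delta(x)=t\}$ with $P(x\in A)=s$, and use $\pi=\pi_t+\mathbf 1_A$ instead. ∎

**Proof of Proposition 3.** In case (a), the function $\theta\mapsto L(\pi,m_\theta)$ has the nonzero gradient $\mathbb E[(1-\pi)v]$ at $\theta'$. A small step against it gives $\theta\in\Theta$ with

$$
F(\theta)\le L(\pi,m_\theta)<L(\pi,m_{\theta'})=F(\theta').
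$$

In case (b), we have $\mathbb E[v]=0$. Hence $\mathbb E[(1-\pi)v]=-\mathbb E[\pi v]\ne0$ and (a) applies. ∎

**Proof of Theorem 4.** Fix $x$ and $y$, and let $f(\theta)=\ell(m_\theta(x),y)$ and $r=\|\theta'-\theta\|$. Since $f$ is $H$-Lipschitz on the segment from $\theta$ to $\theta'$, we have $\nabla f(\theta)^\top(\theta'-\theta)\ge-Hr$. Taylor's theorem and completing the square then give

$$
f(\theta)-f(\theta')\le Hr-\frac{\Lambda_{\min}}2r^2\le\frac{H^2}{2\Lambda_{\min}}.
$$

Multiplying by $1-\pi(x)\in[0,1]$ and taking expectations, we obtain $L(\pi,m_\theta)\le L(\pi,m_{\theta'})+H^2/(2\Lambda_{\min})$ for every policy $\pi$. Taking the infimum over feasible $\pi$ proves Eq. 5.

Under Eq. 3,

$$
F(\theta_{k+1})\le L(\pi^{(k)},m_{\theta_{k+1}})\le L(\pi^{(k)},m_{\theta_k})=F(\theta_k).
$$

By Eq. 5, this nonincreasing sequence is bounded below, and each of its terms is at most $\inf_\Theta F+H^2/(2\Lambda_{\min})$. It therefore converges, and its limit obeys the same bound. ∎
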